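\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\Box$\medskip}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\epsilon}

\title{Convergence and Divergence of Power Series Solutions\\ of Stochastic HJB Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krener extended Al'brekht's power series method to stochastic control problems whose noise coefficients vanish at the origin. We ask when the series converges. We treat infinite horizon problems with analytic data, given a solution of the stochastic algebraic Riccati equation with positive definite control Hessian. We show that the linear operators of the method satisfy a Poincar\'e estimate, in the sup norm of some $C^1$ circular domain, if and only if an eikonal equation built from the closed loop noise has no logarithmically homogeneous plurisubharmonic solution. Under this condition only finitely many degrees can be resonant, and every formal solution converges. With two states and at least three noises, the series exists and converges for an open set of full measure of linear-quadratic-bilinear parts, whatever the higher degree terms. With three states and at least two noises this is false. There is an open set of linear-quadratic-bilinear parts, with arbitrarily weak noise, in which resonance is dense. For a Baire generic pair consisting of such a part and an analytic state cost, the series exists and diverges.
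\end{abstract}

\section{Nonlinear Regulator with Multiplicative Noise}

Consider the problem
\[
\min_{u(\cdot)}\ {\rm E}\int_0^\infty e^{-\alpha t}l(x,u)\,dt
\]
subject to the It\^o equation
\[
dx=f(x,u)\,dt+\sum_{k=1}^r\gamma_k(x,u)\,dw_k,\qquad x(0)=x^0 .
\]
Here $x\in\RR^n$, $u\in\RR^m$, $\alpha\ge0$, and the $w_k$ are independent Brownian motions. Throughout, the data are real analytic near $(x,u)=(0,0)$ and
\begin{align*}
f&=Fx+Gu+O(x,u)^2,\qquad \gamma_k=C_kx+D_ku+O(x,u)^2,\\
l&=\tfrac12(x'Qx+2x'Su+u'Ru)+O(x,u)^3 .
\end{align*}
The leading terms form a linear quadratic regulator with bilinear noise, abbreviated LQGB as in \cite{Kr18}. With
\[
H(x,u,q,M)=qf(x,u)+l(x,u)+\tfrac12\sum_k\gamma_k'(x,u)M\gamma_k(x,u),
\]
the stochastic Hamilton-Jacobi-Bellman equations for the cost $\pi$ and the feedback $\kappa$ are
\begin{equation}\label{hjb}
\alpha\pi=H(x,\kappa,\pi_x,\pi_{xx}),\qquad 0=H_u(x,\kappa,\pi_x,\pi_{xx}).
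\end{equation}

The coefficients of the first and second derivatives of $\pi$ vanish to first and second order at $x=0$. Krener \cite{Kr18} observed that this regular singular point allows one to compute a {\it formal solution}
\[
\pi=\tfrac12x'Px+\pi^{[3]}+\pi^{[4]}+\ldots,\qquad \kappa=Kx+\kappa^{[2]}+\kappa^{[3]}+\ldots
\]
one degree at a time. The superscript $[d]$ marks a homogeneous polynomial of degree $d$. The lowest terms must satisfy the stochastic algebraic Riccati equations (SARE)
\begin{equation}\label{sare}
\begin{gathered}
\hat R=R+\sum_kD_k'PD_k,\qquad \hat RK=-\Big(G'P+S'+\sum_kD_k'PC_k\Big),\\
0=-\alpha P+PF+F'P+Q+\sum_kC_k'PC_k-K'\hat RK .
\end{gathered}
\end{equation}
We always assume that a symmetric solution $P$ with $\hat R>0$ is given. The closed loop drift and noise matrices are
\[
A=F+GK,\qquad B_k=C_k+D_kK .
\]
Let $\cP_d$ be the space of complex homogeneous polynomials of degree $d$ in $n$ variables. To find $\pi^{[d]}$ one has to invert the operator
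\begin{equation}\label{Ld}
L_dv=v_xAx+\tfrac12\sum_k(B_kx)'v_{xx}(B_kx)-\alpha v,\qquad v\in\cP_d .
\end{equation}
We call a degree $d\ge3$ {\it resonant} if $L_d$ is singular.

Without noise, and under the usual LQR assumptions, no degree is resonant and the series converges. This is the theorem of Al'brekht \cite{Al61} and Lukes \cite{Lu69}, on which current large scale computations rest \cite{CK26}. With noise, Krener gives a small noise condition for the invertibility of $L_3$, and he treats discrete time similarly in \cite{Kr19}. Convergence is not addressed in \cite{Kr18}. It cannot be obtained by regarding the noise as a small perturbation, because the noise term in (\ref{Ld}) has size $d^2$ while the drift term has size $d$.

For an ordinary differential equation, formal solutions at a regular singular point always converge. In several variables an extra condition is needed, and we now describe it. A {\it gauge} is a positive $C^1$ function $\rho$ on $\CC^n\setminus\{0\}$ with $\rho(\lambda z)=|\lambda|\rho(z)$ for complex $\lambda\ne0$. It need not be convex. It defines a circular domain $\{\rho<1\}$ and the norm $\|v\|=\max_{\rho(z)=1}|v(z)|$ on each $\cP_d$. The {\it Poincar\'e estimate} is
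\begin{equation}\label{poin}
\|L_dv\|\ge c\,d^2\|v\|\qquad\mbox{for all } v\in\cP_d,\ d\ge d_0,
\end{equation}
for some $c>0$ and $d_0\ge 3$. It says that there are no small denominators.

For a column vector $z$ and a row vector $\zeta$ put
\[
p(z,\zeta)=\tfrac12\sum_k(\zeta B_kz)^2 .
\]
This is a sum of complex squares, so it can vanish when its terms do not. For a real function $\psi$ on $\CC^n$ let $\zeta_\psi=2(\partial\psi/\partial z_1,\ldots,\partial\psi/\partial z_n)$, so that $d\psi(h)=\re(\zeta_\psi h)$. An {\it eikonal} of the noise $B_1,\ldots,B_r$ is a plurisubharmonic function $\psi\not\equiv-\infty$ on $\CC^n$ such that
\begin{equation}\label{eik}
\psi(\lambda z)=\psi(z)+\log|\lambda|,\qquad p(z,\zeta_\psi(z))=0\ \mbox{ for almost every } z .
\end{equation}
This makes sense because plurisubharmonic functions have locally integrable gradients. Whether an eikonal exists does not depend on $A$, and it is unaffected when all the $B_k$ are multiplied by one nonzero number.

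\begin{theorem}\label{main}
The estimate (\ref{poin}) holds for some gauge if and only if the closed loop noise has no eikonal. In that case every formal solution of (\ref{hjb}) converges near $x=0$. If in addition no degree $3\le d<d_0$ is resonant, there is exactly one formal solution.
\end{theorem}

The next two theorems concern typical problems. Fix $n,m,r$ and $\alpha$. Let $\cQ$ be the set of LQGBs, each taken with a solution of SARE for which $\hat R>0$ and $L_2$ is invertible. The last condition holds whenever the closed loop is mean square stable. Since $L_2$ is the linearization of SARE with respect to $P$, the data $(F,G,C_k,D_k,Q,R,S)$ are local analytic coordinates on $\cQ$. Conversely, the data are polynomial functions of
\begin{equation}\label{coord}
(A,B_k,G,D_k,K,P,\hat R),
\end{equation}
as one sees by solving in turn for $F,C_k,R,S,Q$. So (\ref{coord}) is another system of analytic coordinates, and open sets and null sets are the same in both.

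\begin{theorem}\label{two}
Let $n=2$ and $r\ge3$. There is an open subset of $\cQ$, whose complement has measure zero, with the following property. Every analytic problem whose LQGB lies in this set has exactly one formal solution, and it converges near $x=0$.
\end{theorem}

Let $\mathcal A$ be the Banach space of real series $h=\sum_{d\ge3}h^{[d]}(x)$ with $\sum_d\|h^{[d]}\|<\infty$, the gauge being the Euclidean norm.

\begin{theorem}\label{three}
Let $n=3$ and $r\ge2$. There is a nonempty open set $\mathcal U\subset\cQ$ of LQGBs with positive definite cost, mean square stable closed loop, and noise coefficients as small as we please, such that the following hold.
\begin{itemize}
\item[(a)] The LQGBs that have a resonant degree are dense in $\mathcal U$.
\item[(b)] To a point of $\mathcal U\times\mathcal A$ associate the problem obtained by adding $h(x)$ to the running cost of the LQGB. For a residual set of points, this problem has exactly one formal solution, and the series $\pi$ converges in no neighborhood of $0$.
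\end{itemize}
\end{theorem}

The closest earlier work is on singular partial differential equations. Kashiwara, Kawai and Sj\"ostrand \cite{KKS79} proved that formal solutions of linear equations of this type converge if $p(z,z^*)\ne0$ for $z\ne0$. In our terms they use the Euclidean gauge. Miyake and Yoshino \cite{MY93,Yo03} gave conditions based on Toeplitz operators on a torus, and Yoshino applied them to nonlinear equations. Le\'on and Sc\'ardua \cite{LS19} treat linear equations in two variables whose leading part is diagonal on monomials. The passage from (\ref{poin}) to convergence is the classical method of majorants. The new part of Theorem \ref{main} is the exact description of when a suitable gauge exists. In one variable, equations like (\ref{eik}) are known to govern the zeros of polynomial eigenfunctions \cite{BR02,BBS07}. The idea of adapting an exponential weight to a nonselfadjoint operator, and the mechanism behind Theorem \ref{three}, come from Melin and Sj\"ostrand \cite{MS03}.

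We do not claim that the existence of an eikonal always forces divergence. Theorem \ref{three} is about category and not measure, and we have not proved it for $n\ge4$.

\section{The Poincar\'e Estimate}

In this section $A$ and the $B_k$ are arbitrary matrices. We first show that at high degree, differentiation is nearly multiplication.

\begin{lemma}\label{peak}
Let $\rho$ be a gauge and $\varphi=\log\rho$. There are numbers $\eps_d\to0$ such that
\[
\big|d^{-|a|}\partial^av(z)-\zeta_\varphi(z)^av(z)\big|\le\eps_d\|v\|
\]
for all $v\in\cP_d$, all $z$ with $\rho(z)=1$, and all multi-indices with $|a|\le2$.
\end{lemma}

\begin{proof}
Put $\zeta=\zeta_\varphi(z)$ and $g(h)=v(z+h/d)e^{-\zeta h}$. Then
\[
|g(h)|\le\|v\|\exp\big(d\,\varphi(z+h/d)-\re(\zeta h)\big).
\]
Fix $N\ge1$. Since $\varphi$ is $C^1$ and $\varphi(z)=0$, the exponent tends to zero as $d\to\infty$, uniformly in $z$ and $|h|\le N$. For large $d$, Cauchy's inequalities therefore bound the first and second derivatives of $g$ at $0$ by $C\|v\|/N$. Now differentiate $v(z+h/d)=e^{\zeta h}g(h)$ at $h=0$ and recall that $N$ is arbitrary.
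\end{proof}

It follows that
\begin{equation}\label{bern}
\|\partial^av\|\le Cd^{|a|}\|v\|,\qquad |a|\le2,\ d\ge2,
\end{equation}
and that on $\{\rho=1\}$
\begin{equation}\label{symb}
\big|d^{-2}L_dv(z)-p(z,\zeta_\varphi(z))\,v(z)\big|\le o(1)\|v\|\qquad\mbox{as } d\to\infty,
\end{equation}
uniformly for bounded $A,B_k$. By (\ref{bern}), the estimate (\ref{poin}) survives small changes of $A$ and $B_k$, with the same gauge and the same $d_0$.

By (\ref{symb}), we get (\ref{poin}) if $|p(z,\zeta_\varphi(z))|$ is bounded away from zero at the points where polynomials attain their norms. At such a point the Levi form of $\varphi$ is nonnegative. This suggests looking for $\varphi$ as the solution of an equation that ties the least eigenvalue of its Levi form to $|p|$.

Let $n\ge2$ and let $X$ be the complex projective space of dimension $n-1$, with the K\"ahler form $\omega=i\partial\bar\partial\log|z|$. A function $\phi\in C^2(X)$ defines a gauge by $\varphi=\log|z|+\phi$. Let $\Theta(\phi)$ be the Hermitian matrix of $\omega+i\partial\bar\partial\phi$ in an $\omega$-orthonormal frame. Then $\tr\Theta(\phi)=n-1+\Delta\phi$, where $\Delta$ is a positive multiple of the Laplacian of $X$. Define a function on $X$ by
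\[
\chi(\phi)=\frac{|p(z,\zeta_\varphi)|}{|z|^2|\zeta_\varphi|^2}.
\]
Homogeneity gives $\zeta_\varphi z=1$, so $|z||\zeta_\varphi|\ge1$. Hence $\chi\le|p|$, and on $|z|=1$ the quantity $\chi$ is a bounded, globally Lipschitz function of $(z,\zeta_\varphi)$.

\begin{lemma}\label{aux}
For each $0<\eps<1$ there is $\phi\in C^2(X)$ such that
\begin{equation}\label{bell}
\lambda_{\min}(\Theta(\phi))+\eps\tr\Theta(\phi)-\eps\phi=\chi(\phi)/\eps .
\end{equation}
\end{lemma}

\begin{proof}
The left side is a concave, uniformly elliptic Bellman operator with smooth coefficients, and it is strictly decreasing in $\phi$. We use the standard solvability theorem for such operators, which rests on the Evans-Krylov estimate and its Schauder form \cite[Chapters 6 and 8]{CC95}, \cite[Chapter 17]{GT83}. There is $0<\beta<1$ such that, for each right side $g\in C^\beta(X)$, there is a unique solution $\phi\in C^{2,\beta}(X)$, and $\|\phi\|_{C^{2,\beta}}\le C(1+\|g\|_{C^\beta})$. The constants depend on $\eps$. By the maximum principle, $\phi$ is a Lipschitz function of $g$ in the sup norms.

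For $\tilde\phi\in C^{1,\beta}$ let $T\tilde\phi$ be the solution with $g=\chi(\tilde\phi)/\eps$. Then
\[
\|T\tilde\phi\|_{C^0}\le C,\qquad \|T\tilde\phi\|_{C^{2,\beta}}\le C(1+\|\tilde\phi\|_{C^{1,\beta}}).
\]
By interpolation, $T$ is continuous and compact on $C^{1,\beta}$ and $\|T\tilde\phi\|_{C^{1,\beta}}\le\frac12\|\tilde\phi\|_{C^{1,\beta}}+C'$. So $T$ maps a large ball into itself, and Schauder's theorem gives a fixed point.
\end{proof}

\begin{lemma}\label{suff}
If there is no eikonal, then (\ref{poin}) holds for some gauge.
\end{lemma}

\begin{proof}
If $n=1$, then $\log|z|$ is an eikonal unless $\sum B_k^2\ne0$, and in that case (\ref{symb}) gives (\ref{poin}). Let $n\ge2$, and choose a solution $\phi_\eps$ of (\ref{bell}) for each $\eps$.

Suppose that $\max\phi_\eps<0$ for some $\eps$, and use the gauge defined by $\phi_\eps$. If $v\in\cP_d$, $v\ne0$, attains its norm at $z$, then $\varphi-d^{-1}\log|v|$ has a minimum at $z$. Since $\log|v|$ is pluriharmonic near $z$, we have $\Theta(\phi_\eps)\ge0$ there. So by (\ref{bell}),
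\[
|p(z,\zeta_\varphi(z))|\ge\chi\ge\eps^2|\max\phi_\eps| .
\]
This bound is independent of $v$ and $d$, and (\ref{symb}) gives (\ref{poin}).

Suppose instead that $\max\phi_\eps\ge0$ for all $\eps$. We shall construct an eikonal. Put $w_\eps=\max\phi_\eps-\phi_\eps\ge0$ and $\Theta=\Theta(\phi_\eps)$. By (\ref{bell}),
\begin{equation}\label{ineq}
0\le\chi(\phi_\eps)/\eps\le\lambda_{\min}(\Theta)+\eps(\tr\Theta+w_\eps).
\end{equation}
We have $\lambda_{\min}(\Theta)\le\tr\Theta/(n-1)$. Applying (\ref{ineq}) at the points where $\tr\Theta<0$, we see that everywhere
\[
\mu_\eps:=\tr\Theta+(n-1)w_\eps=(n-1-\Delta)(w_\eps+1)\ge0 .
\]
The Green kernel of $n-1-\Delta$ on the compact connected manifold $X$ has a positive lower bound. Green's formula for $w_\eps+1$, at a point where $w_\eps=0$, gives $\int_X\mu_\eps\le C$ with $C$ independent of $\eps$. The Green operator is compact from $L^1$ to $W^{1,1}$. Hence along a sequence $\eps\to0$ we have $w_\eps\to w$ in $W^{1,1}$, and the gradients converge almost everywhere.

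From (\ref{ineq}) we also get
\[
\lambda_{\min}(\Theta)\ge-\eps\mu_\eps,\qquad \chi(\phi_\eps)\le2\eps\mu_\eps .
\]
The first inequality shows that $\omega-i\partial\bar\partial w\ge0$ in the sense of distributions. So $\log|z|-w$ agrees almost everywhere with a logarithmically homogeneous plurisubharmonic function $\psi$, where we set $\psi(0)=-\infty$. The second inequality and Fatou's lemma show that $p(z,\zeta_\psi)=0$ almost everywhere. Thus $\psi$ is an eikonal.
\end{proof}

\begin{lemma}\label{nec}
If (\ref{poin}) holds for some gauge, then there is no eikonal.
\end{lemma}

\begin{proof}
Let $\varphi=\log\rho$ and $\Gamma=\{z:\rho(z)=1,\ |p(z,\zeta_\varphi(z))|\ge c\}$. This compact set is invariant under $z\mapsto e^{i\theta}z$.

Let $v$ be homogeneous of positive degree with $\|v\|=1$. Apply (\ref{poin}) and (\ref{symb}) to $v^j$. We get points $z_j$ with $\rho(z_j)=1$ and
\[
|p(z_j,\zeta_\varphi(z_j))|\,|v(z_j)|^j\ge c-o(1).
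\]
Any limit point of the $z_j$ lies in $\Gamma$, and $|v|=1$ there. So every homogeneous polynomial attains its norm on $\Gamma$.

Now let $v$ be any polynomial, of degree $N$. Its homogeneous parts are obtained by averaging over $z\mapsto e^{i\theta}z$, so $|v|\le(N+1)\max_\Gamma|v|$ on $\{\rho=1\}$. Applying this to powers of $v$ removes the factor $N+1$. Thus $\{\rho=1\}$ lies in the polynomial hull of $\Gamma$. This hull equals the hull with respect to plurisubharmonic functions on $\CC^n$ \cite[Theorem 4.3.4]{Ho90}.

If $\psi$ were an eikonal, its maximum on $\{\rho=1\}$ would therefore be attained at some $z_0\in\Gamma$. After adding a constant we have $\psi\le\varphi$ and $\psi(z_0)=\varphi(z_0)=0$. Put $\zeta_0=\zeta_\varphi(z_0)$ and
\[
\psi_s(h)=s^{-1}\psi(z_0+sh)-\re(\zeta_0h).
\]
These functions are subharmonic, they vanish at $0$, and as $s\downarrow0$ they are bounded above by $o(1)$ on compact sets. By the mean value inequality they tend to $0$ in $L^1_{\rm loc}$. For subharmonic functions this implies that the gradients tend to $0$ in $L^1_{\rm loc}$ \cite[Theorem 3.2.13]{Ho94}. So $\zeta_\psi(z_0+sh)\to\zeta_0$ locally in measure, and (\ref{eik}) gives $p(z_0,\zeta_0)=0$. This contradicts $z_0\in\Gamma$.
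\end{proof}

Lemmas \ref{suff} and \ref{nec} prove the first assertion of Theorem \ref{main}.

\section{Convergence of the Series}\label{conv}

We now finish the proof of Theorem \ref{main}. Write $\pi=\frac12x'Px+v$. For every symmetric $M$, the function $H(x,u,x'P+q,P+M)$ vanishes to second order at $(x,u,q)=0$. When $M=0$ its Hessian in $u$ at that point is $\hat R$. So $H_u=0$ has a unique small analytic solution $u=U(x,q,M)$, and
\[
U(0,0,M)=0,\qquad U(x,0,0)=Kx+O(x)^2 .
\]
Put
\[
\mathcal H(x,q,M)=H(x,U,x'P+q,P+M)-\tfrac\alpha2x'Px .
\]
Then (\ref{hjb}) is equivalent to $\alpha v=\mathcal H(x,v_x,v_{xx})$ together with $\kappa=U(x,v_x,v_{xx})$.

Say that a monomial has type $(i,j,k)$ if its degrees in $x,q,M$ are $i,j,k$. Every monomial of $\mathcal H$ has $i+j\ge2$. The terms of type $(2,0,0)$ vanish by SARE. Because $H_u=0$, we have $\mathcal H_q=f(x,U)$ and $\mathcal H_M=\frac12\sum\gamma_k\gamma_k'(x,U)$. So the terms of types $(1,1,0)$ and $(2,0,1)$ are $qAx$ and $\frac12\sum(B_kx)'M(B_kx)$. Let $N(x,q,M)$ be the sum of all the other terms. The equation for $v$ becomes
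\begin{equation}\label{rec}
L_dv^{[d]}=-N(x,v_x,v_{xx})^{[d]},\qquad d\ge3 .
\end{equation}

Let $v$ be a formal solution. For a formal series $g$ put $\lceil g\rceil=\sum_d\|g^{[d]}\|s^d$, and let $\prec$ denote coefficientwise inequality. Since we use sup norms, $\lceil g_1g_2\rceil\prec\lceil g_1\rceil\lceil g_2\rceil$. Define
\[
Y(s)=\sum_{d\ge3}d^2\|v^{[d]}\|s^{d-2}.
\]
By (\ref{bern}), the entries of $x$, $v_x$ and $v_{xx}$ are majorized by $Cs$, $CsY$ and $CY$. Let $N_{ijk}$ be the sum of the absolute values of the coefficients of type $(i,j,k)$ in $N$. Then
\[
\lceil N(x,v_x,v_{xx})\rceil\prec s^2\Phi(s,Y),\qquad
\Phi(s,Y)=\sum N_{ijk}\,C^{i+j+k}s^{i+j-2}Y^{j+k}.
\]
The series $\Phi$ converges near $(0,0)$, because $N$ is analytic and $i+j\ge2$.

The three types missing from $N$ are exactly those that would contribute the monomials $1$ and $Y$ to $\Phi$. So $\Phi(0,0)=\Phi_Y(0,0)=0$, and each coefficient of $\Phi(s,Y(s))$ involves only earlier coefficients of $Y$. The same count of degrees shows that the right side of (\ref{rec}) involves only $v^{[3]},\ldots,v^{[d-1]}$. In particular, if no degree is resonant there is exactly one formal solution.

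Assume (\ref{poin}), and let $Y_0$ be the polynomial formed by the terms of $Y$ with $d<d_0$. By (\ref{rec}),
\[
Y\prec Y_0+c^{-1}\Phi(s,Y).
\]
The implicit function theorem gives an analytic solution of $\hat Y=Y_0+c^{-1}\Phi(s,\hat Y)$ with $\hat Y(0)=0$. Induction on the coefficients gives $Y\prec\hat Y$. So $v$ converges in a complex neighborhood of $0$, and so does $\kappa=U(x,v_x,v_{xx})$. Theorem \ref{main} is proved.

\medskip

The sum solves a control problem. Suppose that $P$ and the quadratic part of $l$ are positive definite. Restrict $u$ to a small closed ball, and choose a small ball $\Omega$ of states that $\kappa$ maps into it. On these balls $0\le\pi\le Cl$, and $H(x,u,\pi_x,\pi_{xx})$ is strictly convex in $u$. Let $T$ be the exit time from $\Omega$. Then for $x^0\in\Omega$,
\begin{equation}\label{ver}
\pi(x^0)=\min_{u(\cdot)}{\rm E}\Big\{\int_0^Te^{-\alpha t}l\,dt+e^{-\alpha T}\pi(x(T))1_{T<\infty}\Big\},
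\end{equation}
and $u=\kappa(x)$ attains the minimum. Indeed, It\^o's formula bounds $\pi(x^0)$ above by the same expectation with $\min(T,t)$ in place of $T$, with equality for $\kappa$. In particular $\kappa$ has finite cost. For any control of finite cost, the bound $\pi\le Cl$ makes ${\rm E}\{e^{-\alpha t}\pi(x(t))1_{t<T}\}$ integrable in $t$. So it tends to zero along a sequence, and (\ref{ver}) follows. Noise can carry the state out of $\Omega$, so we do not identify $\pi$ with the optimal cost of the problem without stopping.

\section{Examples}

{\bf Ellipsoids.} Take $\rho^2=z^*Wz$ with $W$ Hermitian and positive definite. By (\ref{symb}), the Poincar\'e estimate holds if
\begin{equation}\label{kks}
\sum_k(z^*WB_kz)^2\ne0\qquad\mbox{for all } z\ne0 .
\end{equation}
This is the condition of \cite{KKS79} after a linear change of coordinates. It holds with $W=I$ if the $B_k$ are symmetric and some real linear combination of them is definite.

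\medskip\noindent{\bf Triangular noise.} Suppose that the $B_k$ are simultaneously triangular in some complex basis, with diagonal entries $b_{kj}$. Then there is no eikonal if and only if
\begin{equation}\label{tri}
\sum_k\Big(\sum_jb_{kj}\xi_j\Big)^2\ne0\qquad\mbox{whenever } \xi_j\ge0,\ \sum_j\xi_j=1 .
\end{equation}
If (\ref{tri}) holds, rescale the basis to make the off diagonal entries small; then (\ref{kks}) holds. If it fails, we may test (\ref{poin}) with any drift, so take $A=\frac12\sum B_k^2$. Then $L_d$ is triangular, with eigenvalues $\frac12\sum_k(\sum_jb_{kj}\mu_j)^2-\alpha$ for the multi-indices $\mu$ of degree $d$. Some of these are $o(d^2)$, so (\ref{poin}) fails for every gauge and an eikonal exists. For a single noise, (\ref{tri}) says that $B_1$ or $-B_1$ is Hurwitz.

The LQGB example in Section 2 of \cite{Kr18} has triangular closed loop noise, with diagonals $(0.1,0)$ and $(0,0.1(1+K_2))$, where $K_2\approx-1.75$. So (\ref{tri}) holds, and every formal solution of every analytic problem with this LQGB converges. In the pendulum example of \cite{Kr18} no noise enters the first state equation. There $\log|z_1|$ is an eikonal, so no gauge gives (\ref{poin}), and our results do not decide whether the series converges.

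\medskip\noindent{\bf Other gauges.} Condition (\ref{kks}) can fail for every $W$ although there is no eikonal. Let
\[
\Pi_1=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad
\Pi_2=\begin{bmatrix}0&-1\\0&1\end{bmatrix},\qquad M_j=(1+\eps)I-\Pi_j .
\]
Let $B_1=(M_1+M_2)/2$ and $B_2=(M_1-M_2)/2i$ act on $\CC^2=\RR^4$. On the complexification $\CC^2\oplus\CC^2$,
\[
2p(z,\zeta)=\big(\zeta(M_1\oplus M_2)z\big)\big(\zeta(M_2\oplus M_1)z\big).
\]
The $\Pi_j$ are projections of norm one in $\ell^\infty$. Take as gauge the $\ell^q$ norm with $4^{1/q}<1+\eps$. Each factor of $2p(z,\zeta_\varphi)$ is then within $4^{1/q}$ of $1+\eps$, so (\ref{poin}) holds.

Suppose that (\ref{kks}) held, and restrict $W$ to the first summand. Then $1+\eps$ lies outside the numerical range of each $\Pi_j$. This range is an elliptical disc with foci $0,1$ and major axis $\|\Pi_j\|_W$, so $\|\Pi_j\|_W<1+2\eps$. Each $\Pi_j$ is therefore within $O(\sqrt\eps)$ of an orthogonal projection, uniformly in $W$. This forces $\tr\Pi_1\Pi_2\ge-O(\sqrt\eps)$. But $\tr\Pi_1\Pi_2=-1$, a contradiction for small $\eps$.

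\section{Problems with Two States}

In the plane there is a simple test that excludes eikonals. Let $e=(\cos\theta,\sin\theta)'$ and $e^\perp=(-\sin\theta,\cos\theta)'$. Split each noise into its radial and angular parts,
\[
B_ke=a_k(\theta)e+b_k(\theta)e^\perp .
\]
Assume that $\sum b_k^2>0$ for all real $\theta$, that is, the $B_k$ have no common real eigenvector. Define the {\it twist} of the noise by
\[
\mathcal T=\int_0^{2\pi}\frac{\sum_ka_kb_k}{\sum_kb_k^2}\,d\theta .
\]
The integrand is the regression coefficient of the radial noise on the angular noise.

\begin{lemma}\label{twist}
If $n=2$, the $B_k$ have no common real eigenvector, and $\mathcal T\ne0$, then there is no eikonal.
\end{lemma}

\begin{proof}
Let $\psi$ be an eikonal and allow $\theta$ to be complex. The map $(s,\theta)\mapsto\exp(s)\,e(\theta)$ is locally biholomorphic. In these coordinates $\psi=\re s+h(\theta)$, where $h$ is subharmonic and $2\pi$-periodic. With $\eta=2\,\partial h/\partial\theta$, equation (\ref{eik}) becomes
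\[
\sum_k(a_k+b_k\eta)^2=0\qquad\mbox{almost everywhere.}
\]
For real $\theta$ this is a real quadratic equation in $\eta$, and its discriminant is nonpositive by the Cauchy-Schwarz inequality. Both roots therefore have real part $-\sum a_kb_k/\sum b_k^2$.

By continuity of the roots, the mean of $\re\eta$ over the rectangle $0\le\re\theta\le2\pi$, $|\operatorname{Im}\theta|\le\delta$ tends to $-\mathcal T/2\pi$ as $\delta\to0$. But $\re\eta$ is the derivative of the periodic function $h$ in the real direction, so this mean is zero. Hence $\mathcal T=0$.
\end{proof}

We can now prove Theorem \ref{two}. The linear map $B_k\mapsto b_k$ is onto the span of $1,\cos2\theta,\sin2\theta$, and its kernel consists of the multiples of $I$. So outside a proper algebraic set, $b_1,b_2,b_3$ are a basis of this span. Then $\sum c_kb_k\equiv1$ for some constants $c_k$, and in particular $\sum b_k^2>0$. Replacing each $B_k$ by $B_k+t_kI$ changes the twist by
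\[
\int_0^{2\pi}\frac{\sum_kt_kb_k}{\sum_kb_k^2}\,d\theta .
\]
This linear function of $t$ is positive at $t_k=c_k$. By Fubini's theorem $\mathcal T\ne0$ for almost every $(B_1,\ldots,B_r)$, and then (\ref{poin}) holds by Lemmas \ref{twist} and \ref{suff}.

Each $\det L_d$ is a polynomial in $(A,B_k)$, and it is nonzero at $A=-I$, $B_k=0$. So for almost every $(A,B_k)$, the estimate (\ref{poin}) holds for some gauge and no degree is resonant. The set of all such $(A,B_k)$ is open, because (\ref{poin}) persists with the same $d_0$ and only finitely many lower degrees remain. Since $A$ and the $B_k$ are among the coordinates (\ref{coord}), Theorem \ref{two} follows from Theorem \ref{main}.

\section{Problems with Three States}

Let $n=3$ and $r\ge2$. Resonances are easy to produce with commuting matrices. The difficulty is to produce them near every point of an open set, where nothing commutes and $L_d$ may be far from normal. Melin and Sj\"ostrand \cite{MS03} showed that certain nonselfadjoint operators with two degrees of freedom have a distorted lattice of eigenvalues, because their Hamilton-Jacobi equation on a torus is of Cauchy-Riemann type. We borrow that idea for equation (\ref{hj}) below. We do not apply their theorem: our operators are real, and they have two conjugate tori that resonate with each other. We use an a priori estimate and the Brouwer degree instead.

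For a matrix $B$ write $X_Bv=v_xBx$. On $\cP_d$,
\[
L_d=\tfrac12\sum_{k=1}^rX_{B_k}^2+X_{B_0}-d-\alpha,\qquad B_0=A+I-\tfrac12\sum_{k=1}^rB_k^2 .
\]
We take $B=(B_0,\ldots,B_r)$ as the parameter and write $L_d(B)$. For $t\in\RR^2$, let $B+t$ be the result of replacing $B_1,B_2$ by $B_1+t_1I,B_2+t_2I$. Components of vectors in $\RR^2$ with indices other than $1,2$ are understood to be zero.

Let $J$ be the cyclic permutation $(x_1,x_2,x_3)\mapsto(x_3,x_1,x_2)$. Fix $\sigma>0$, and define the model $B^*$ by
\[
B_1^*=\sigma J,\qquad B_2^*=\tfrac\sigma2I,\qquad B_k^*=0\ \mbox{ for all other } k .
\]

\begin{lemma}\label{dense}
There is a neighborhood $\mathcal N$ of $B^*$ with the following property. For every $B\in\mathcal N$ there are $t^{(d)}\in\RR^2$, with $t^{(d)}\to0$, such that $L_d(B+t^{(d)})$ is singular for all large $d$.
\end{lemma}

\begin{proof}
In this proof $\omega=e^{2\pi i/3}$. We use the unitary coordinates
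\[
y_j=(x_1+\omega^jx_2+\omega^{2j}x_3)/\sqrt3,\qquad j=0,1,2 .
\]
Complex conjugation of $x$ becomes $y\mapsto(\bar y_0,\bar y_2,\bar y_1)$. Put $Z(\xi)=\xi_0+\omega\xi_1+\omega^2\xi_2$, so that $X_Jy^\mu=Z(\mu)y^\mu$. On the real plane $\sum\ell_j=0$ we have $|Z(\ell)|^2=\frac32|\ell|^2$, where $|\ell|$ is the Euclidean norm. Let $\Lambda$ be the lattice of integer points of this plane. The point
\[
\xi^*=\Big(\frac13,\ \frac13+\frac1{2\sqrt3},\ \frac13-\frac1{2\sqrt3}\Big)
\]
lies in the interior of the standard simplex, and $Z(\xi^*)=i/2$. Put $z_j=y_j/\sqrt{\xi_j^*}$.

\medskip\noindent{\it Step 1. The phase.}
Let $\mathcal W$ be the Banach algebra of Laurent series $g=\sum_{\ell\in\Lambda}g_\ell z^\ell$ with norm $\sum|g_\ell|e^{|\ell|}$. Let $\mathcal W^1$ be the space of such series with no constant term and with finite norm $\sum|\ell||g_\ell|e^{|\ell|}$. For $\phi\in\mathcal W^1$, $t\in\RR^2$ and real $\xi$ with $\sum\xi_j=1$, define elements of $\mathcal W$ by
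\[
\beta_k=t_k+\sum_{j=0}^2\frac{X_{B_k}z_j}{z_j}\Big(\xi_j+z_j\frac{\partial\phi}{\partial z_j}\Big),\qquad k=0,\ldots,r .
\]
For real $\nu$ consider the equation
\begin{equation}\label{hj}
\tfrac12\sum_{k=1}^r\beta_k^2=\nu .
\end{equation}
It holds at $B=B^*$, $\xi=\xi^*$, $\nu=0$, $\phi=0$, $t=0$, where $\beta_1=i\sigma/2$, $\beta_2=\sigma/2$ and the other $\beta_k$ vanish. The derivative of the left side with respect to $(\phi,t)$ at this point is
\[
(\phi,t)\mapsto\frac{i\sigma^2}2X_J\phi+\frac\sigma2(it_1+t_2).
\]
This is a real linear isomorphism of $\mathcal W^1\times\RR^2$ onto $\mathcal W$, because $|Z(\ell)|$ is a constant multiple of $|\ell|$. The implicit function theorem gives a unique small solution $\phi(B,\xi,\nu)$, $t(B,\xi,\nu)$, smooth in the parameters.

At $B=B^*$ we can solve (\ref{hj}) using $t$ alone, so $\phi(B^*,\xi,\nu)=0$. If also $\nu=0$, then $t_1-it_2=-\sigma Z(\xi-\xi^*)$, which is an invertible affine function of $\xi$. So for $B$ near $B^*$ there is $\xi(B)$, continuous in $B$ and equal to $\xi^*$ at $B^*$, such that $t(B,\xi(B),0)=0$.

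Let $\mathcal N$ be a small ball around $B^*$ and fix $B\in\mathcal N$. For large $d$ choose a multi-index $\mu$ of degree $d$ with $|\mu/d-\xi(B)|\le2/d$. Put $\xi=\mu/d$ and $\nu=(d+\alpha)/d^2$. For $0\le s\le1$ let $B^s=B^*+s(B-B^*)$, and let $\phi^s,t^s$ be the solution of (\ref{hj}) for $(B^s,\xi,\nu)$. Consider the operators
\[
L_{s,\tau}=L_d(B^s+t^s+\tau/d),\qquad \tau\in\RR^2,\quad|\tau|\le\delta:=\sigma/20 .
\]
Since $t^1\to0$ as $d\to\infty$, it is enough to show that some $L_{1,\tau}$ is singular.

Below, $\eps$ denotes bounds that are uniform in $s$, $\tau$ and the polynomial considered, and that can be made arbitrarily small by shrinking $\mathcal N$ and taking $d$ large. Its value may change from line to line.

For $v\in\cP_d$ put
\[
g=v\,z^{-\mu}e^{-d\phi^s}=\sum_{\ell\in\Lambda}g_\ell z^\ell .
\]
This function is homogeneous of degree zero. It is holomorphic near the tori $T_u=\{|z_j|=e^{u_j}\}$ with $\sum u_j=0$ and $|u|<1$. Let $\cP_d^\RR$ consist of the polynomials in $\cP_d$ that are real for real $x$. In the next two steps we prove
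\begin{equation}\label{claim}
v\in\cP_d^\RR,\quad v\ne0,\quad L_{s,\tau}v=0\qquad\Longrightarrow\qquad g_0\ne0,\quad|\tau|<\delta .
\end{equation}

\medskip\noindent{\it Step 2. The size of a null vector.}
Let $v$ be as in (\ref{claim}), with $\|v\|=1$ in the Euclidean gauge. On $T_u$ we have $\log|y|=\frac12\log\sum\xi_j^*e^{2u_j}$. By Taylor's formula this lies between $\xi^*\cdot u$ and $\xi^*\cdot u+|u|^2$. Since $\phi^s$ and $\mu/d-\xi^*$ are small,
\begin{equation}\label{size}
e^{-\eps d}\,\frac{|v|}{|y|^d}\le|g|\le e^{d(|u|^2+\eps)}\qquad\mbox{on } T_u .
\end{equation}
Cauchy's inequality on $T_u$ with $u=\ell/(6|\ell|)$ now gives
\begin{equation}\label{tail}
|g_\ell|\le e^{-d/36+\eps d}\qquad\mbox{for } |\ell|\ge d/3 .
\end{equation}

We also need a lower bound. Take a unit vector $y$ with $|v(y)|=1$, and put $\eta_j=|y_j|^2$. At this point the model symbol is $\frac{\sigma^2}2(Z(\eta)^2+\frac14)$. By (\ref{symb}) and $L_{s,\tau}v=0$, its modulus is at most $\eps$. So $\eta$ is within $\eps$ of $\xi^*$ or of $(\xi_0^*,\xi_2^*,\xi_1^*)$. Because $v$ is real we may conjugate the point, so we may assume the former. A multiple of $y$ then lies on a torus $T_u$ with $|u|\le\eps$, and $|g|\ge e^{-\eps d}$ there by (\ref{size}).

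The function $M(u)=\log\max_{T_u}|g|$ is convex by Hadamard's three circles theorem. Using the upper bound in (\ref{size}) at $2u$, we get $M(0)\ge2M(u)-M(2u)\ge-\eps d$. Hence
\begin{equation}\label{low}
\sum_\ell|g_\ell|\ge e^{-\eps d}.
\end{equation}

\medskip\noindent{\it Step 3. The equation for $g$.}
Write $X_k=X_{B_k^s}$. Conjugation by $z^\mu e^{d\phi^s}$ turns the $k$th vector field of $B^s+t^s+\tau/d$ into $d\beta_k+\tau_k+X_k$, on functions of degree zero. By (\ref{hj}), the term $\frac12d^2\sum_{k\ge1}\beta_k^2$ cancels $-d-\alpha$. What remains of $L_{s,\tau}v=0$ is
\[
\sum_{k=1}^r\Big(d\beta_k(X_k+\tau_k)+\tfrac12(X_k+\tau_k)^2+\tfrac d2(X_k\beta_k)\Big)g+(d\beta_0+X_0)g=0 .
\]
In $\mathcal W$, the $\beta_k$ are within $\eps$ of their constant model values. So are the coefficients of the $X_k$ in the basis $z_j\partial/\partial z_j$. The derivatives of all these functions therefore have Laurent coefficients of total absolute value at most $\eps$. In the model $X_1=\sigma X_J$, and the other $X_k$ annihilate $g$. Put
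\[
D(\ell)=\frac{\sigma^2}2Z(\ell)\big(Z(\ell)+id\big)+\frac{\sigma d}2(i\tau_1+\tau_2),\qquad
W(\ell)=(1+|\ell|)(d+|\ell|).
\]
The model operator multiplies $z^\ell$ by $D(\ell)+\sigma\tau_1Z(\ell)+\frac12|\tau|^2$, and the last two terms are $O(W(\ell)/d)$. Therefore
\begin{equation}\label{four}
\sum_\ell|D(\ell)||g_\ell|\le\eps\Sigma,\qquad \Sigma:=\sum_\ell W(\ell)|g_\ell|<\infty .
\end{equation}

Suppose that $\ell\ne0$ and $|Z(\ell)+id|\ge d/2$. Then $|Z(\ell)+id|\ge(d+|\ell|)/5$ and $|Z(\ell)|\ge(1+|\ell|)/2$. By the choice of $\delta$ we get $|D(\ell)|\ge\sigma^2W(\ell)/40$.

The remaining nonzero $\ell$ correspond to the conjugate torus, and $D(\ell)$ may vanish there. They satisfy $d/3\le|\ell|\le2d$. By (\ref{tail}) they contribute at most $Cd^4e^{-d/36+\eps d}$ to $\Sigma$, and by (\ref{low}) this is at most $\eps\Sigma$. So with $\Sigma'=\Sigma-d|g_0|$, (\ref{four}) gives
\[
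\frac{\sigma^2}{40}\Sigma'+\frac\sigma2|\tau|\,d|g_0|\le\eps\big(\Sigma'+d|g_0|\big).
\]
Make $\eps<\sigma^2/40$. If $g_0=0$, then $\Sigma'=0$ and so $v=0$. Hence $g_0\ne0$, and then $|\tau|\le2\eps/\sigma<\delta$. This proves (\ref{claim}).

\medskip\noindent{\it Step 4. The degree.}
Define a continuous family of maps between real spaces of the same dimension by
\[
\Psi_s:\cP_d^\RR\times\{|\tau|\le\delta\}\to\cP_d^\RR\times\CC,\qquad \Psi_s(v,\tau)=(L_{s,\tau}v,\ g_0-1).
\]
The set of $(s,\tau,v)$ with $\|v\|=1$ and $L_{s,\tau}v=0$ is compact, and $g_0$ is linear in $v$. So (\ref{claim}) shows that the zeros of the $\Psi_s$ are uniformly bounded and never have $|\tau|=\delta$. The Brouwer degree of $\Psi_s$ over $0$, on the product of a large ball and the disc, is therefore independent of $s$.

At $s=0$ the operator is diagonal on monomials, $\phi^0=0$, and $g_0$ is the coefficient of $z^\mu$ in $v$. The eigenvalue of $z^\mu$ is
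\[
\lambda(\tau)=d(\beta_1\tau_1+\beta_2\tau_2)+\tfrac12|\tau|^2,
\]
where $\beta_1,\beta_2$ are constants close to $i\sigma/2,\sigma/2$. In the disc it vanishes only at $\tau=0$, and its derivative there is an isomorphism from $\RR^2$ to $\CC$.

At $\tau=0$ the eigenvalue of a monomial $y^{\mu'}$ of degree $d$ is a quadratic polynomial in $Z(\mu')$, and $Z(\mu')$ determines $\mu'$. So at most two monomials lie in the kernel. They are $y^\mu$ and its conjugate $y_0^{\mu_0}y_1^{\mu_2}y_2^{\mu_1}$, which are distinct. Thus $g_0$ maps the real kernel isomorphically onto $\CC$, and $\Psi_0$ has exactly one zero.

This zero is nondegenerate. Indeed, let $(\dot v,\dot\tau)$ be in the kernel of the derivative of $\Psi_0$ there. The coefficient of $z^\mu$ in the first component gives $\dot\tau=0$. Then $\dot v$ is a real null vector with $g_0=0$, so $\dot v=0$. The degree is therefore $\pm1$. Hence $\Psi_1$ has a zero $(v,\tau)$, and $v\ne0$ because $g_0=1$. We take $t^{(d)}=t^1+\tau/d$.
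\end{proof}

It remains to deduce Theorem \ref{three}. In the coordinates (\ref{coord}) take
\[
B_k=B_k^*,\quad A=-I+\tfrac12\sum_{k\ge1}(B_k^*)^2,\quad D_k=0,\quad P=I,\quad\hat R=I,\quad K=-G',
\]
where $G$ is any matrix of norm at most one. By (\ref{sare}), $C_k=B_k^*$, $R=I$, $S=0$ and
\[
Q=(2+\alpha)I-GG'+O(\sigma^2).
\]
For small $\sigma$ the cost is positive definite. Also $A+A'+\sum_{k\ge1}B_k'B_k<0$, so the closed loop is mean square stable. Let $\mathcal U$ be a small neighborhood of this LQGB, on which these properties persist and $B\in\mathcal N$. Lemma \ref{dense} gives (a).

For a positive integer $j$, let $\mathcal E_j\subset\mathcal U\times\mathcal A$ be the set of problems that have a formal solution with $\|\pi^{[d]}\|\le j^d$ for all $d\ge3$. Each equation (\ref{rec}) involves finitely many coefficients and depends continuously on the problem. A diagonal argument therefore shows that $\mathcal E_j$ is closed.

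The set $\mathcal E_j$ has no interior. By (a), any nonempty open set contains a problem with a resonant degree. Let $d$ be the first one. Then $\pi^{[3]},\ldots,\pi^{[d-1]}$ are uniquely determined and do not depend on $h^{[d]}$, and (\ref{rec}) reads
\[
L_d\pi^{[d]}=-h^{[d]}+\mbox{terms independent of } h^{[d]} .
\]
Since $L_d$ is not onto, an arbitrarily small change of $h^{[d]}$ produces a problem with no formal solution at all.

Every problem with a convergent formal solution lies in some $\mathcal E_j$, so these problems form a meager set. The problems with a resonant degree also form a meager set, because each $\det L_d$ is a nonzero polynomial in $(A,B_k)$. Outside these two sets there is exactly one formal solution, by Section \ref{conv}, and it diverges. This proves (b).

\begin{thebibliography}{99}

\bibitem{Al61}
E.~G.~Al'brekht, {\it On the optimal stabilization of nonlinear systems}, J. Appl. Math. Mech., 25:1254--1266, 1961.

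\bibitem{BR02}
T.~Bergkvist and H.~Rullg{\aa}rd, {\it On polynomial eigenfunctions for a class of differential operators}, Math. Res. Lett., 9:153--171, 2002.

\bibitem{BBS07}
J.~Borcea, R.~B{\o}gvad and B.~Shapiro, {\it Homogenized spectral problems for exactly solvable operators: asymptotics of polynomial eigenfunctions}, arXiv:0705.2822, 2007.

\bibitem{CC95}
L.~A.~Caffarelli and X.~Cabr\'e, {\it Fully Nonlinear Elliptic Equations}, American Mathematical Society, Providence, 1995.

\bibitem{CK26}
N.~A.~Corbin and B.~Kramer, {\it Nonlinear feedback control in high dimensions using the polynomial-polynomial regulator}, arXiv:2610.15942, 2026.

\bibitem{GT83}
D.~Gilbarg and N.~S.~Trudinger, {\it Elliptic Partial Differential Equations of Second Order}, Second Edition, Springer, Berlin, 1983.

\bibitem{Ho90}
L.~H\"ormander, {\it An Introduction to Complex Analysis in Several Variables}, Third Edition, North-Holland, Amsterdam, 1990.

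\bibitem{Ho94}
L.~H\"ormander, {\it Notions of Convexity}, Birkh\"auser, Boston, 1994.

\bibitem{KKS79}
M.~Kashiwara, T.~Kawai and J.~Sj\"ostrand, {\it On a class of linear partial differential equations whose formal solutions always converge}, Ark. Mat., 17:83--91, 1979.

\bibitem{Kr18}
A.~J.~Krener, {\it Stochastic HJB equations and regular singular points}, arXiv:1806.04120, 2018.

\bibitem{Kr19}
A.~J.~Krener, {\it Series solution of discrete time stochastic optimal control problems}, arXiv:1903.10324, 2019.

\bibitem{LS19}
V.~Le\'on and B.~Sc\'ardua, {\it On singular Frobenius for second order linear partial differential equations}, arXiv:1907.02620, 2019.

\bibitem{Lu69}
D.~L.~Lukes, {\it Optimal regulation of nonlinear dynamical systems}, SIAM J. Control, 7:75--100, 1969.

\bibitem{MS03}
A.~Melin and J.~Sj\"ostrand, {\it Bohr-Sommerfeld quantization condition for non-selfadjoint operators in dimension 2}, Ast\'erisque, 284:181--244, 2003.

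\bibitem{MY93}
M.~Miyake and M.~Yoshino, {\it Riemann-Hilbert factorization and Fredholm property of differential operators}, RIMS K\^oky\^uroku, 854, 1993.

\bibitem{Yo03}
M.~Yoshino, {\it Riemann-Hilbert problem and solvability of differential equations}, Rend. Sem. Mat. Univ. Pol. Torino, 61, 2003.

\end{thebibliography}
\end{document}
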